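# Two Boxed Myopic Agents Decide PSPACE, but One Stays Within BPP<sup>NP</sup>

Claude

*Autonomous unpublished manuscript*

## Abstract

Boxed Myopic Artificial Intelligence (BoMAI), due to Cohen, Vellambi, and Hutter, cares only about the reward of its current episode. This is meant to keep it from seeking power. It also means that the agent cannot be paid for an answer that is checked later. We ask which problems a polynomial-time operator can reliably get it to solve when they are too large for one episode. With one BoMAI, these problems lie in $\mathsf{BPP}^{\mathsf{NP}}$, however capable its mentor. So a debate spread across its episodes cannot be guaranteed the power of an ordinary debate, unless the polynomial hierarchy collapses. With two BoMAIs that keep separate histories, the problems are exactly those in $\mathsf{PSPACE}$, even if each episode is a single bit and each mentor is a fair coin. Further boxes add nothing.

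## 1 Introduction

A safe agent is only useful if we can get work out of it. BoMAI (Cohen, Vellambi, and Hutter 2020; 2021) is a reinforcement learner that shares a sealed room with an operator and maximizes reward one episode at a time. Its designers prove that it eventually earns as much reward as a human mentor, and they expect it to be far more capable than that. For answers that are hard to evaluate, they suggest a debate across episodes: request a proposal, then the best objection, then a new proposal.

There is an obstacle. In a debate, a false claim is deterred by the prospect of refutation. When BoMAI is refuted, it has already been paid. The operator has to reward each piece of a long argument before seeing the rest, and the agent remembers everything the operator has learned from it.

What, then, can an efficient operator compute with BoMAI's help? We show that one box yields at most $\mathsf{BPP}^{\mathsf{NP}}$, while two yield all of $\mathsf{PSPACE}$. A second box helps for these reasons:

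- Answers from one box can be planted as tests among the questions put to the other.
- An agent that cannot locate the tests has an immediate reason to answer everything correctly.
- From those answers, the operator can work out the answers to slightly harder questions.
- These become tests for the first box, which has never seen them.

Debate reaches $\mathsf{PSPACE}$ with two opponents who optimize the final verdict (Irving, Christiano, and Amodei 2018). Rational proofs also pay at the end, whether with one prover (Azar and Micali 2012) or several (Chen, McCauley, and Singh 2019). Hubinger (2020) obtains $\mathsf{PSPACE}$ and more from per-step training, but lets the overseer consult the model in order to grade it. Hązła et al. (2019) show that the actions of myopic Bayesians are $\mathsf{PSPACE}$-hard to compute, using a network that grows with the instance. De Alfaro et al. (2016) pass incentives down a hierarchy through secretly shared tasks, with new workers at each level and tasks that the supervisor could check. We use only two agents, pay for every answer at once, and let the agents learn the rules from experience. We know of no earlier characterization of this setting.

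We borrow planted tests from Golle and Mironov (2001), polynomials from Shamir (1992) and Shen (1992), and random curves from Beaver and Feigenbaum (1990) and Gemmell and Sudan (1992). Evaluating such polynomials from the bottom up is an idea of Impagliazzo and Wigderson (2001) and Trevisan and Vadhan (2007). Our one-box bound uses a variant of Leike and Hutter's (2015) dogmatic prior, together with approximate counting (Stockmeyer 1983; Goldwasser and Sipser 1986).

We define the problem in §2, state the results in §3, construct the two-box operator in §4, bound the power of one box in §5, and discuss consequences in §6. Appendix A lists notation, and Appendices B and C complete the proofs.

## 2 Boxed Myopic Agents and Their Operator

### 2.1 Preliminary Notation

An episode has a fixed number $m$ of timesteps. In each, the agent takes an action in $\mathcal A$ and receives an observation in $\mathcal O$ and a reward in $\mathcal R\subset[0,1]\cap\mathbb Q$. These sets are finite. The history before episode $i$ is $h_{<i}$.

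A world-model $\nu$ gives the law of the next observation and reward, given the history and the action. The expected reward of a policy $\pi$ for the rest of the current episode is $V^\pi_\nu(h)$, and its maximum over $\pi$ is $V^*_\nu(h)$.

### 2.2 BoMAI

BoMAI has countable classes $\mathcal M$ of world-models and $\mathcal P$ of mentor policies, a positive product prior $w$, and a constant $\eta>0$. Let $\mathrm{IG}_i$ be the mutual information, under its current posterior, between the pair $(\nu,\pi)$ and the episode that would result if the mentor acted.

With probability $p_i=\min\{1,\eta\,\mathrm{IG}_i\}$, the mentor controls episode $i$, which we record as $e_i=1$. Otherwise BoMAI follows an optimal policy for a maximum a posteriori world-model $\hat\nu^{(i)}$. Ties are broken arbitrarily.

We call a BoMAI *admissible* if $\mathcal M$ contains the true environment $\mu$, $\mathcal P$ contains the mentor's policy $\pi^h$, and $w$ has finite entropy. These are the hypotheses of the original intelligence theorems.

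Let $w_i$ be the posterior weight of $(\mu,\pi^h)$ before episode $i$. We use two facts about admissible BoMAIs:
$$\mathbb E\sum_i p_i^2\le \frac{\eta\,\mathrm{Ent}(w)}{w_0},\qquad\quad \Pr\Big[\inf_i w_i<\theta w_0\Big]\le\theta\quad(0<\theta<1).\tag{1}$$
The first concludes the proof of Theorem 1 of Cohen, Vellambi, and Hutter (2020). The second is Ville's inequality for the nonnegative supermartingale $1/w_i$ from the proof of their Lemma 3.

### 2.3 Operators

A *$k$-box operator* is a polynomial-time algorithm with private coins. On an input $x$ of length $n$, it conducts a *session* of $T(n)$ episodes. These take place one at a time, each in one of the boxes, on a schedule that depends only on $n$. The observations and rewards may depend on everything the operator has seen during the session. At the end, it outputs a bit or abstains.

A *lifetime* consists of sessions on inputs $x_1,x_2,\dots$ with $|x_n|=n$. The operator starts each session afresh, while each agent keeps its own history. The true environment of a box consists of the inputs, the operator, and the other boxes.

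**Definition 1 (Decidable with $k$ boxes).** A language $L$ is in $\mathsf{BoMAI}[k]$ if there are $\mathcal A,\mathcal O,\mathcal R,m$, mentor policies, and a $k$-box operator with the following property. For every input sequence and every $k$ admissible BoMAIs, session $n$ outputs $L(x_n)$ with probability at least $2/3$, for all but finitely many $n$.

Admissibility is self-referential when $k\ge2$, but it can always be arranged by adding one model to each class (Appendix B).

## 3 Intelligence Results

Our positive results use $m=1$ and $\mathcal A=\mathcal O=\mathcal R=\{0,1\}$, with a fair coin as the mentor. In this setting, let $Q_i(a)$ be the true expected reward of action $a$ after $h_{<i}$, and define the *shortfall*
$$\Delta_i=\max_a Q_i(a)-\mathbb E[r_i\mid h_{<i},e_{<i}].$$

**Lemma 1 (Limited Shortfall).** *For an admissible BoMAI in this setting, with probability at least $1-2\theta$,*
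$$\sum_i\Delta_i^4\le B(\theta,w_0):=\Big(1+\frac{2}{\sqrt{\eta\theta w_0}}\Big)^4\,\frac{\eta\,\mathrm{Ent}(w)}{\theta w_0}.$$
*In particular, the sum is finite with probability 1.*

*Proof idea.* The coin tries both actions, so an error about either one makes exploration informative.

**Theorem 1 (Two Boxes).** *$\mathsf{BoMAI}[k]=\mathsf{PSPACE}$ for every $k\ge2$. Two boxes with one-bit episodes and coin mentors suffice, and with probability 1, all but finitely many of their sessions give the right answer.*

*Proof idea.* The operator of §4 fails only if it is very unlucky or one agent suffers a large shortfall. Lemma 1 allows the latter only finitely often.

The original model class consists of Turing machines, and it need not contain an environment with another BoMAI inside. The next theorem dispenses with that requirement. Call a prior *effective* if some algorithm maps every program to a positive rational such that, whenever the program samples an environment, that environment is in $\mathcal M$ with at least this weight. The original class has an effective prior for any computable weighting of its machines and any space penalty.

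**Theorem 2 (Unmodified BoMAIs).** *Take two BoMAIs with effective, finite-entropy priors and coin mentors, with the coin in $\mathcal P$. Let $L\in\mathsf{PSPACE}$ and $\delta>0$, and let the inputs come from a computable random source independent of the boxes. There is a two-box operator that, with probability at least $1-\delta$, gives the right answer in every session.*

*Proof idea.* Until the protocol first fails, neither box affects what the other sees, and each faces a computable environment. Enough padding prevents a first failure.

One box still gives access to $\mathsf{SZK}$, the class of problems with statistical zero-knowledge proofs, which is believed to contain intractable problems. But it has a much lower ceiling.

**Theorem 3 (One Box).** *$\mathsf{SZK}\subseteq\mathsf{BoMAI}[1]\subseteq\mathsf{BPP}^{\mathsf{NP}}$. The upper bound holds even if the actions and observations of session $n$ are texts of length polynomial in $n$.*

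*Proof idea.* A lone agent is uncertain only about the operator's coins. It can act almost optimally by approximately counting the coin sequences that fit its history.

With fixed alphabets, even satisfiability meets a known barrier.

**Theorem 4 (Checkability).** *If $L\in\mathsf{BoMAI}[1]$, then $L$ and its complement have interactive proofs whose honest provers run in probabilistic polynomial time with an $\mathsf{NP}$ oracle.*

A one-box operator for SAT would therefore give an instance checker for SAT in the sense of Blum and Kannan (1995). Whether one exists is a long-standing question (Mahmoody and Xiao 2010).

## 4 The Two-Box Setup

### 4.1 Polynomials

Fix $L\in\mathsf{PSPACE}$. Reduce the input $x$ to a quantified 3-CNF formula $\Phi$ with $v$ variables and $v$ clauses. By padding, $v\ge n$ is a polynomially bounded power of two depending only on $n$. Let $N$ be a large constant, and let $K$ be the least power of two with $K\ge Nv^{20}$. Put
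$$d=4v^2,\qquad q=8dK,\qquad J=v(v+1).$$
Let $\mathbb F$ be the field with $2q$ elements, each written with $s=\log_2(2q)$ bits.

Define a polynomial $f_0$ on $\mathbb F^v$ by arithmetizing the 3-CNF, with products for conjunction and $1-z$ for negation. For $z\in\mathbb F^v$ and a coordinate $c$, let $z^{(0)}$ and $z^{(1)}$ be $z$ with that coordinate set to 0 and 1. Shen's operators send $f$ to
$$(1-z_c)f(z^{(0)})+z_cf(z^{(1)}),\qquad f(z^{(0)})f(z^{(1)}),\qquad 1-\big(1-f(z^{(0)})\big)\big(1-f(z^{(1)})\big).$$
The first makes $f$ linear in $z_c$ without changing its Boolean values. The other two express $\forall$ and $\exists$.

For each quantifier, from the innermost outward, linearize all $v$ coordinates and then apply the quantifier. This gives $f_0,\dots,f_J$. All individual degrees are at most $3v$, so all total degrees are at most $d$. The operator can evaluate $f_0$, and it can compute $f_{j+1}(z)$ from $f_j(z^{(0)})$ and $f_j(z^{(1)})$, using the coordinate of that step. Finally, $f_J$ is the constant $L(x)$.

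### 4.2 Protocol

Fix disjoint ordered sets $I,U,W\subset\mathbb F$ of sizes $q$, $2K$, and $K$. The operator draws lists $Z_0,\dots,Z_J$, each of $K$ independent uniform points of $\mathbb F^v$. A *label* for $z\in Z_j$ is a claimed value of $f_j(z)$. The operator labels $Z_0$ itself.

Round $j=0,\dots,J-1$ takes place in box $j\bmod2$.

1. **Choose tests.** Put each $t\in I$ into $S_j$ independently with probability $1/(16d)$. If $|S_j|>K$, abstain.
2. **Hide them.** List $S_j$ followed by $W$, and keep the first $K$ entries. Let $C_j:\mathbb F\to\mathbb F^v$ be the unique curve of degree less than $3K$ that maps these entries, in order, to $Z_j$, and maps $U$, in order, to the points $z^{(0)},z^{(1)}$ for $z\in Z_{j+1}$.
3. **Dictate.** Send $\Phi$ and the coefficients of $C_j$, one bit per episode, with reward 1.
4. **Ask.** For each $t\in I$ in order, spend $s$ episodes with observation 0, and read the actions as an element $y_t\in\mathbb F$. Give reward 0 if $t\in S_j$ and the action differs from the corresponding bit of the label of $C_j(t)$. Otherwise give reward 1.
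5. **Decode.** If this round had at least $K/16$ zero rewards, abstain. Otherwise use the Berlekamp–Welch algorithm to find a polynomial of degree less than $3dK$ that agrees with $y$ in at least $3q/4$ places, and abstain if there is none. Treating it as $f_j\circ C_j$, evaluate it on $U$ and label $Z_{j+1}$.

The output is the first label of $Z_J$, or abstention if this is not a bit. After abstaining, the operator completes the schedule with observation 0 and reward 1.

The operator runs in polynomial time, and $T=O(v^4Ks)=O(K^{6/5}\log K)$. We take $N$ above an absolute constant, so that $T\le K^{5/4}$ and the estimates below hold.

### 4.3 Incentives

For the analysis, consider an *ideal operator*. It uses the same coins and curves, never abstains, and grades tests against the true values $f_j(C_j(t))$. In the ideal session, let
$$E_j=\{t\in I: y_t\ne f_j(C_j(t))\}.$$
Call round $j$ *unlucky* if $|S_j|>K$, or if $|E_j|>q/4$ and $|E_j\cap S_j|<K/16$.

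**Lemma 2 (Sound Labels).** *For any two policies and any past, the probability that some round is unlucky is at most $\varepsilon:=2Je^{-K/64}$. If none is, the real session agrees with the ideal one, and all its labels are true, until it either outputs $L(x)$ or abstains because a round had at least $K/16$ zero rewards.*

*Proof.* Condition on $S_j$ and $Z_{j+1}$. Interpolation is a bijection and $Z_j$ is uniform, so $C_j$ is uniform among the curves of degree less than $3K$ with the prescribed values on $U$. This law does not depend on $S_j$. Hence $C_j$ and $S_j$ are independent.

The pair $(C_j,S_j)$ is a function of $(S_j,Z_j,Z_{j+1})$, so the pairs belonging to one box are independent of each other. This is where we use two boxes. In the ideal session, a box's experience depends only on its own pairs and its own coins, including its mentor's.

Fix those coins, that box's earlier pairs, and $C_j$. The indicators $[t\in S_j]$ remain independent, and we reveal them in order. Until the agent gives a wrong bit of $y_t$, its rewards for $y_t$ are 1 whether or not $t$ is a test. So whether $t\in E_j$ is determined by the earlier indicators.

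It follows that the indicators at the first $q/4$ members of $E_j$ are independent Bernoulli$(1/(16d))$ variables, where we pad with fresh variables if $E_j$ is smaller. Their sum has mean $K/8$. By the Chernoff bound, it is below $K/16$ with probability at most $e^{-K/64}$. Also, $|S_j|$ has mean $K/2$ and exceeds $K$ with probability at most $e^{-K/6}$. A union bound gives the first claim.

Now suppose that no round is unlucky and that the real session reaches round $j$ with true labels. The round then proceeds as in the ideal session. If it has fewer than $K/16$ zero rewards, then $|E_j\cap S_j|<K/16$, so $|E_j|\le q/4$. Thus $f_j\circ C_j$ satisfies the condition in step 5. Any other solution would agree with it in at least $q/2>3dK$ places, and so would equal it. The labels of $Z_{j+1}$ are therefore true, and induction finishes the proof. ∎

So no behavior, however hostile, is likely to produce a wrong answer. It remains to show that forcing abstention costs the agents reward.

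**Lemma 3 (Costly Abstention).** *Let $D$ be the event that both boxes have $\sum_i\Delta_i^4<K^{1/5}$, summed over their episodes in a given session. The probability that $D$ holds and the session does not output $L(x)$ is at most $e^{-K/100}$.*

*In a lifetime conducted by the ideal operator, the same bound applies to the event that $D$ holds and some round of the session is unlucky or has at least $K/16$ zero rewards.*

*Proof.* On $D$, Hölder's inequality gives, for each box,
$$\sum_i\Delta_i\le T^{3/4}K^{1/20}\le K^{79/80}\le K/64 .$$

The true bit in step 4 is a function of the box's history, since $\Phi$ and $C_j$ were dictated. By Lemma 2, playing that bit would earn reward 1 unless some round is unlucky. All other episodes pay 1 for either action. Therefore
$$\mathbb E\big[1-\max_aQ_i(a)\big]\le\varepsilon .$$
By Markov's inequality, both boxes have $\sum_i(1-\max_aQ_i(a))\le1$, except with probability $T\varepsilon$.

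For one box, let
$$u_i=\Pr[r_i=0\mid h_{<i},e_{<i}]=\Delta_i+1-\max_aQ_i(a).$$
Since $\mathbb E[2^{1-r_i}\mid h_{<i},e_{<i}]=1+u_i\le e^{u_i}$, the product $\prod_i2^{1-r_i}e^{-u_i}$ has expectation at most 1. Hence
$$\Pr\Big[\sum_i(1-r_i)\ge \tfrac K{16}\ \text{ and }\ \sum_iu_i\le \tfrac K{64}+1\Big]\le2^{-K/16}e^{K/64+1}\le3e^{-K/64}.$$
By Lemma 2, the probability in question is at most $(T+1)\varepsilon+6e^{-K/64}\le e^{-K/100}$. With the ideal operator, $\max_aQ_i(a)=1$ always, and the same calculation applies. ∎

## 5 One-Box Result

We prove the upper bound in Theorem 3. Rescale rewards so that the least is 0 and the greatest is 1. (If there is only one reward, every policy is optimal, and Lemma 4 follows from arbitrary tie-breaking with singleton classes.)

Call a deterministic policy $\sigma$ for a session *$\lambda$-optimal* if $V^\sigma_\mu(h)\ge V^*_\mu(h)-\lambda$ at every possible history $h$ of that session. A successful operator must cope with all such policies.

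**Lemma 4 (Tolerance).** *Suppose an operator witnesses $L\in\mathsf{BoMAI}[1]$, and let $\lambda_n=1/(200n^2T(n))$. For all but finitely many $x$, every $\lambda_{|x|}$-optimal policy leads it to output $L(x)$ with probability at least $0.65$.*

*Proof.* Suppose not, and choose an input sequence containing infinitely many exceptions. Let $\sigma$ follow an offending policy in those sessions and an optimal policy in the others. Let $\mu$ be the true environment.

Define a world-model $\nu$ episode by episode. Given $h_{<i}$ in session $n$, write $\lambda=\lambda_n$. With probability $1-\lambda$, the episode is generated by $\mu(\cdot\mid h_{<i})$. With probability $\lambda$, it is generated in the same way, but rewards are overwritten as follows:

- From the first action in the episode that departs from $\sigma$, all rewards are 0.
- If no action departs from $\sigma$, the last reward is 1.

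Let $h$ be a history reached by following $\sigma$ within the episode, before its last action. Nothing has yet been overwritten, so the two cases still have probabilities $1-\lambda$ and $\lambda$. Continuing with $\sigma$ has $\nu$-value at least $(1-\lambda)V^\sigma_\mu(h)+\lambda$. Departing at $h$ has $\nu$-value at most $(1-\lambda)V^*_\mu(h)$, which is strictly less. So every $\nu$-optimal policy follows $\sigma$.

Give BoMAI the class $\{\mu,\nu\}$ with weights $1/3$ and $2/3$, the class $\mathcal P=\{\pi^h\}$, and $\eta=1$. It is admissible. In each episode, $\nu$ gives every outcome at least $1-\lambda_n$ times its probability under $\mu$. Since $\sum_nT(n)\lambda_n<0.01$, the likelihood ratio of $\nu$ to $\mu$ never falls below $0.99$. Thus $\nu$ is always the maximum a posteriori model.

The two models generate an episode in the same way with probability $1-\lambda_n$. Mutual information is convex in the channel, and there is at most one bit to learn, so $\mathrm{IG}_i\le\lambda_n$. The probability that BoMAI ever explores is therefore below $0.01$. In infinitely many sessions, the operator is right with probability below $0.66$, contradicting Definition 1. ∎

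The agent in this proof is barely mistaken. Over its whole lifetime, and under every policy, its world-model is within total variation $0.01$ of the truth.

We need the following form of approximate counting, proven in Appendix C.

**Lemma 5 (Counting).** *Let $F(u)$ be obtained from a polynomial-time function with nonnegative integer values by a fixed number of sums and maxima over strings of polynomial length. There is a polynomial-time function $g$ with nonnegative integer values such that, for every integer $\kappa\ge1$,*
$$G(u)=\max_y g(u,1^\kappa,\xi,y)$$
*satisfies $|G(u)-F(u)|\le F(u)/\kappa$ with probability at least $1-2^{-\kappa}$ over a uniform seed $\xi$. Both $\xi$ and $y$ have length polynomial in $|u|$ and $\kappa$.*

*Proof that $\mathsf{BoMAI}[1]\subseteq\mathsf{BPP}^{\mathsf{NP}}$.* Let $\rho$ be the operator's coins, and let $b$ be a common denominator of the rewards. For a session history $h$ with $l\le m$ timesteps left in its episode, define
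$$F(x,h,a_1)=\sum_{o_1r_1}\max_{a_2}\sum_{o_2r_2}\cdots\max_{a_l}\sum_{o_lr_l}\sum_\rho b\,(r_1+\dots+r_l)\,\big[\rho\text{ fits }h\,a_1o_1r_1\cdots a_lo_lr_l\big].$$
Here $\rho$ *fits* a history if the operator, given $x$, $\rho$, and those actions, produces those observations and rewards. With one box, this can be checked in polynomial time.

Given $h$, the coins are uniform among those that fit $h$. So $F(x,h,a)$ is the optimal value of action $a$, multiplied by a factor that does not depend on $a$.

Apply Lemma 5 with a polynomial $\kappa\ge2m^2/\lambda_n$, large enough that one seed is accurate for all $(h,a)$ with probability at least $0.99$. Let $\sigma(h)$ be the first action maximizing $G(x,h,a)$. Binary search with an $\mathsf{NP}$ oracle finds it.

With an accurate seed, each action loses at most $2m/\kappa$ in value, so $\sigma$ is $\lambda_n$-optimal. By Lemma 4, simulating the operator against $\sigma$ gives $L(x)$ with probability at least $0.64$, for all but finitely many $x$. Repetition and a finite table complete the algorithm. We used only that actions and observations have polynomial length. ∎

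With two boxes, checking whether $\rho$ fits one box's history would require running the other agent, and this argument breaks down.

## 6 Concerns with Debate and Ambition

A debate across the episodes of a single BoMAI, with a polynomial-time judge, is a one-box operator. Whatever its rules, it cannot be guaranteed to decide $\mathsf{PSPACE}$ unless $\mathsf{PSPACE}=\mathsf{BPP}^{\mathsf{NP}}$, which would collapse the polynomial hierarchy. Theorem 1 supplies a remedy. Only the histories need to be separate, so the two agents can take turns with the same operator.

The remedy also bears on safety. Given a polynomial-time simulator of a world, a polynomial-time utility function, and a polynomial horizon, an optimal action can be found in polynomial space. Two BoMAIs can therefore be operated as an optimal planner for any such goal, including one that rewards taking power. Yet every reward in §4 comes from a two-entry table fixed before the episode starts, so neither agent has an incentive that passes through the outside world. The goal is supplied by the operator's procedure. A safety argument for several boxes has to examine that procedure as well as the agents.

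The upper bound has two limits. It concerns what can be guaranteed for every admissible prior, which is the generality of the original intelligence theorems. A particular prior might extrapolate usefully beyond what its rewards enforce. It also keeps $m$ fixed, as BoMAI does. If episodes may grow with the problem, an entire interactive proof fits inside one.

## 7 Conclusion

Myopia restricts what an efficient operator can reliably obtain from an agent that remembers their whole conversation. A second, separate history removes the restriction up to $\mathsf{PSPACE}$, with no competence required of the mentors.

Our polynomials are far too large for practice. We also leave open the exact position of $\mathsf{BoMAI}[1]$ between $\mathsf{SZK}$ and $\mathsf{BPP}^{\mathsf{NP}}$. By Theorem 4, showing that it reaches the upper end would settle the checkability of SAT.

## Appendix A: Notation

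| Notation | Meaning |
|---|---|
| $\mu$, $\pi^h$ | true environment and mentor policy of a box |
| $w_i$, $p_i$ | posterior weight of the truth, and exploration probability |
| $Q_i(a)$, $\Delta_i$ | expected reward of an action, and shortfall |
| $n$, $T$ | input length, and number of episodes in a session |
| $f_0,\dots,f_J$ | polynomials of degree at most $d$, ending in $L(x)$ |
| $Z_j$ | $K$ random points to be labeled with $f_j$ |
| $C_j$, $S_j$, $E_j$ | curve, tests, and wrong answers in round $j$ |
| $N$ | padding constant |
| $\lambda_n$ | suboptimality that a one-box operator must tolerate |

## Appendix B: Proofs of Intelligence Results

**Proof of Lemma 1.** Let $P_\nu$ be the law of episode $i$ under $\nu$ and the coin, and let $\bar P$ be BoMAI's predictive law for an exploratory episode. The information gain is the posterior average of the KL-divergences of the candidate episode laws from $\bar P$.

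The posterior is a product, so $(\hat\nu^{(i)},\pi^h)$ has weight at least $w_i$. If $\hat\nu^{(i)}\neq\mu$, keeping two terms and applying Pinsker's inequality gives
$$\mathrm{IG}_i\ge2w_i\big[\mathrm{TV}(P_\mu,\bar P)^2+\mathrm{TV}(P_{\hat\nu^{(i)}},\bar P)^2\big]\ge w_i\,\mathrm{TV}(P_\mu,P_{\hat\nu^{(i)}})^2.$$
The resulting bound is trivial if $\hat\nu^{(i)}=\mu$.

The action preferred by $\hat\nu^{(i)}$ loses at most the sum of that model's errors about the two expected rewards. The coin gives each action probability $1/2$, so this sum is at most $2\,\mathrm{TV}(P_\mu,P_{\hat\nu^{(i)}})$. When $p_i<1$, we obtain
$$\Delta_i\le p_i+2\sqrt{\mathrm{IG}_i/w_i}\le\big(1+2/\sqrt{\eta w_i}\big)\sqrt{p_i}.$$
When $p_i=1$, the final bound holds because $\Delta_i\le1$. Take fourth powers, sum, and apply (1) with Markov's inequality. ∎

**Admissible BoMAIs exist.** Start with any countable classes and finite-entropy priors that cover the mentors, and reserve a positive weight in each box for one more world-model. Break ties by a fixed order.

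Define the added models by recursion along the common timeline. When box $b$ starts an episode, the behavior of all boxes in earlier episodes is already defined. This determines the true conditional law of the coming episode given any possible history of box $b$, and we assign that law to its added model. Impossible histories get arbitrary laws. BoMAI's choices in an episode use its models only through the end of that episode, so the recursion is well defined.

**Proof of Theorem 1.** Use the operator of §4. Since $K\ge n$, the bounds in Lemma 3 are summable over sessions. By Lemma 1, with probability 1 the event $D$ holds in all but finitely many sessions. By Borel–Cantelli, all but finitely many sessions give the right answer. In particular, the success probability tends to 1. Additional boxes can be left idle.

Conversely, let an operator witness $L\in\mathsf{BoMAI}[k]$. Use the recursion above with singleton classes. These agents never explore, and we let each take the first optimal action. By induction on episodes, each action depends only on $x$ and that box's history in the current session.

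To compute such an action, enumerate the operator's coins, recursively simulate the earlier episodes to see which coins fit the box's history, and maximize over the current episode. The recursion has polynomial depth and uses polynomial space at each level. So the output distribution is computable in polynomial space.

The output is right with probability at least $2/3$ for all but finitely many $x$, since infinitely many exceptions could be placed in one input sequence. Hence $L\in\mathsf{PSPACE}$. ∎

**Proof of Theorem 2.** Consider a lifetime conducted by the ideal operator with padding $N$. The environment $\mu_b^N$ of box $b$ does not involve the other box. A program can sample it by drawing the inputs, curves, and tests, and evaluating the $f_j$ by brute force.

(The original two-phase Turing machines can run such a program. Between episodes, the machine computes the next observation and both possible rewards, and stores them in its finite control. This translation is computable, which gives the effectiveness claimed in §3.)

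Fix a positive rational $\theta\le\min\{\delta,1\}/8$. We need $N$ to be large compared with a bound that itself depends on $N$. By Kleene's recursion theorem, there is a program $P$ that does the following:

1. It forms the two programs "run $P$ to obtain $N$, then sample $\mu_b^N$", for $b=0,1$.
2. It computes the positive rationals that the effective priors assign to them, and multiplies these by fixed rational lower bounds on the weights of the coin mentor. Call the results $\omega_0,\omega_1$.
3. It outputs an $N$ that is large enough for §4, and for which $\sum_ne^{-Nn/100}\le\delta/2$ and $N^{1/5}>B(\theta,\omega_b)$ for both boxes.

Rational bounds on $\delta$, $\eta$, and the entropies are built into $P$. It halts because step 2 is defined for every program.

The function $B$ decreases in its second argument. So by Lemma 1, with probability at least $1-\delta/2$, the event $D$ holds in every ideal session. By the second part of Lemma 3, with probability at least $1-\delta$, no round in the ideal lifetime is unlucky or has $K/16$ or more zero rewards. By Lemma 2 and induction on sessions, the real lifetime then coincides with the ideal one, and every answer is right. ∎

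**Proof that $\mathsf{SZK}\subseteq\mathsf{BoMAI}[1]$.** Every language in $\mathsf{SZK}$ reduces to deciding whether the output distributions of two circuits have total variation distance $\tau\ge2/3$ or $\tau\le1/3$ (Sahai and Vadhan 2003).

The operator dictates the circuits and runs $K$ trials. In each, it secretly picks one circuit uniformly, dictates a sample from it, and rewards the next action for naming the circuit. It reports that the distributions are far apart if at least $3/4$ of the guesses are right.

The values $\max_aQ_i(a)$ in the guessing episodes are independent with mean $(1+\tau)/2$, which is at least $5/6$ or at most $2/3$. Since $T\le K\cdot\mathrm{poly}(n)$, we can choose a polynomial $K\ge n$ with $T^{3/4}=o(K)$. By Lemma 1 and Hölder's inequality, the total shortfall in a session is $o(K)$ with probability 1. By the Azuma–Hoeffding inequality, the fraction of right guesses differs from $(1+\tau)/2$ by a quantity that tends to 0 in probability. ∎

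## Appendix C: Counting and Checking

**Proof of Lemma 5.** We use induction on the number of sums and maxima. The base case is exact.

Suppose the lemma holds for $F(u,u')$, and that we sum or maximize over $u'$. Use precision $10\kappa+|u'|$. With probability at least $1-2^{-\kappa-1}$, one seed then gives relative error at most $0.1/\kappa$ for every $u'$. For a maximum, absorb $u'$ into $y$.

For a sum, $\sum_{u'}G(u,u')$ is the size of
$$X=\{(u',c):1\le c\le G(u,u')\},$$
and membership in $X$ has polynomial-time checkable witnesses. We estimate $|X|$ by the leading-zeros method (Alon, Matias, and Szegedy 1999).

Put $t=40\kappa$ and encode $X^t$ in $\{0,1\}^b$. Choose a uniformly random affine map from $\{0,1\}^b$ to itself over $\mathbb F_2$, so that its values are uniform and pairwise independent. Let $Y$ be the largest number of leading zeros in the image of a member of $X^t$. If $X$ is nonempty, the union bound and Chebyshev's inequality give, respectively,
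$$\Pr[Y\ge t\log_2|X|+3]\le\tfrac18,\qquad\Pr[Y\le t\log_2|X|-4]\le\tfrac18 .$$
So the median $\bar Y$ of $O(\kappa)$ independent copies is within 4 of $t\log_2|X|$, except with probability $2^{-\kappa-1}$.

Take the nearest integer to $2^{\bar Y/t}$ as the estimate, or 0 if $X$ is empty. Before rounding, its relative error as an estimate of $\sum_{u'}F(u,u')$ is at most $(1+0.1/\kappa)^2-1\le0.21/\kappa$. Rounding at most doubles its distance from that integer.

The estimate is a nondecreasing function of polynomially many maxima, each over its own witnesses. It is therefore a single maximum over tuples of witnesses, where invalid tuples score 0. ∎

**Proof of Theorem 4.** Let $\alpha=\lambda_n/(200m^2)$. For a session history $h$, let $\mu(h)$ be the fraction of the operator's coin sequences that fit $h$.

The lower bound protocol of Goldwasser and Sipser (1986) checks a claimed value $\tilde\mu(h)$ in polynomial time, with exponentially small error. It accepts an honest prover if $\tilde\mu(h)\le(1+\alpha/2)\mu(h)$, and rejects any prover if $\tilde\mu(h)>(1+\alpha)\mu(h)$. Call a claim of the latter kind *false*. The honest prover only has to find preimages under hash functions, so an $\mathsf{NP}$ oracle suffices.

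Our verifier runs the operator with private coins. Before each episode, the prover sees the history and supplies a normalized forecast of the next observation and reward for every node and action in the episode's tree. This tree has constant size. Multiplying the forecasts along the session defines $\tilde\mu(h)$ for each history in the tree.

The verifier checks each of these values and abstains if any check fails. Otherwise it plays the episode optimally for $\tilde\mu$. At the end, it returns the operator's output.

The honest prover estimates the counts by Lemma 5 and normalizes them. With high probability, this gives
$$\tilde\mu(h)\le\Big(\frac{\kappa+1}{\kappa-1}\Big)^{mT}\mu(h)\le(1+\alpha/2)\mu(h)$$
for a suitable polynomial $\kappa$. So it passes all checks with probability at least $0.99$.

Now take any prover. Except with probability $0.01$, no false claim passes. Fix the prover's coins and the coins used in the checks. These are independent of the operator's coins, and the forecasts become functions of the history.

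Modify the run so that, from the start of the first episode with a false claim or a failed check, the true conditional probabilities are used and no further checks are made. Then $\tilde\mu\le(1+\alpha)\mu$ throughout. Any original run that passes all checks without a false claim is unchanged.

Along the modified run, $M=\tilde\mu(h)/\mu(h)$ is a martingale with mean 1, bounded above by $1+\alpha$. Ville's inequality for $1+\alpha-M$ shows that $M>1-99\alpha$ throughout, except with probability $0.01$.

At a history where $M>1-99\alpha$, every continuation within the episode has $\tilde\mu$-probability at most $(1+\alpha)/(1-99\alpha)$ times its true probability. So under every policy, the two laws are within total variation $100\alpha$. The verifier's action there loses at most $200\alpha m$ in value.

Let $\sigma$ copy the verifier at such histories and act optimally everywhere else. It loses at most $200\alpha m^2=\lambda_n$ per episode, so it is $\lambda_n$-optimal. It produces the same run as the modified verifier, except with probability $0.01$.

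By Lemma 4, the verifier gives the wrong answer with probability at most $0.37$ against any prover. With the honest prover, it gives the right answer with probability at least $0.63$. Handling the finitely many exceptional inputs by a table, we obtain the required proofs for $L$ and for its complement. ∎
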